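\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A short convergence proof for Full AdaGrad with $O(Nd)$ operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Godichon-Baggioni, Lu and Portier introduced a Full AdaGrad algorithm that estimates the inverse square root of the gradient covariance recursively, and established its convergence rates and asymptotic efficiency. We give a short, self-contained proof of these results for all batch sizes at once. After a fixed linear change of variable, the mean step of the matrix recursion is a contraction towards its target, and it is strong enough to absorb all the error terms. The proof needs only fourth moments and removes two conditions on the hyperparameters. The original statements also allow, for some hyperparameters, a mere second moment. We show that they are false in that case.
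\end{abstract}

\section{Introduction}

Many estimation problems amount to minimizing a function $F(\theta)=\E[f(X,\theta)]$ over $\theta\in\R^d$ from a stream of independent copies of $X$. The stochastic gradient method of \citet{RM} uses the same step in every direction. The full-matrix AdaGrad algorithm of \citet{DHS} adapts the step to the gradient covariance
\[
\Sigma=\E\left[\nabla_\theta f(X,\theta^*)\nabla_\theta f(X,\theta^*)^T\right]
\]
at the minimizer $\theta^*$, but it requires a matrix inverse square root at each iteration.

\citet{GLP}, hereafter GLP, avoid this cost by estimating $\Sigma^{-1/2}$ with a truncated form of the recursion
\[
A_{t+1}=A_t+\gamma_{t+1}\left(I_d-A_tz_{t+1}z_{t+1}^TA_t\right),
\]
where $z_{t+1}$ is a stochastic gradient. A recursion of this type was studied earlier, for feature extraction, by \citet{CR}. The main result of GLP is that $A_t$ converges to $\Sigma^{-1/2}$ and that the resulting averaged estimate of $\theta^*$ is asymptotically efficient. With mini-batches, the total cost is $O(Nd)$ operations for $N$ observations.

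Their proof is the only one we know of. It follows the residual $A_t\Sigma_{t-1}A_t-I_d$, where $\Sigma_t$ is the second moment of the gradient at the current estimate. The decrease of this residual degenerates when $A_t$ is nearly singular, which calls for a refined lower bound on $\lambda_{\min}(A_t)$. The motion of $\Sigma_t$ calls for a preliminary rate for the estimates of $\theta^*$. In all, the argument uses eight lemmas and several imported results, including three convergence theorems of \citet{GBW}.

We follow instead the matrix $U_t=RA_tR$, where $R=\Sigma^{1/2}$. In this variable the ideal mean step is
\[
U\longmapsto U-\gamma_{t+1}\left(U^2-R^2\right).
\]
If $U$ is positive semidefinite and at distance $x$ from $R$, a small step of this form reduces the distance by at least $c\gamma_{t+1}(x+x^2)$, where $c>0$ depends only on $R$. The linear term does not degenerate, so no refined eigenvalue bound is needed. The quadratic term absorbs, in a single estimate, the errors due to the truncation, the moving covariance and the mini-batches, so no preliminary rate is needed. We also prove the results on $\theta^*$ directly, using only general facts about martingales.

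Section~\ref{sec:frame} lists the assumptions. Section~\ref{sec:algo} gives the algorithm, the contraction inequality and the theorems. Section~\ref{sec:hyp} compares our hypotheses with those of GLP. All proofs are in Section~\ref{sec:proofs}.

\section{Framework}\label{sec:frame}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\preceq$ for the order on symmetric matrices. As in GLP, $f$ is differentiable in $\theta$ and its gradient is unbiased: $\E[\nabla_\theta f(X,\theta)]=\nabla F(\theta)$.

\begin{assumption}\label{a1}
$F$ is convex and of class $C^2$. At some point $\theta^*$, its gradient vanishes and $H:=\nabla^2F(\theta^*)$ is positive definite.
\end{assumption}

In particular $F(\theta)>F(\theta^*)$ for all $\theta\ne\theta^*$.

\begin{assumption}\label{a2}
There is a constant $C$ such that
\begin{itemize}
\item[(a)] $\E\norm{\nabla_\theta f(X,\theta)}^2\le C\left(1+F(\theta)-F(\theta^*)\right)$ for all $\theta$;
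\item[(b)] $\E\norm{\nabla_\theta f(X,\theta)}^4\le C$ for all $\theta$ in a neighborhood of $\theta^*$.
\end{itemize}
\end{assumption}

This is the only assumption that differs from GLP (see Section~\ref{sec:hyp}).

\begin{assumption}\label{a3}
The map $\theta\mapsto\Sigma(\theta):=\E[\nabla_\theta f(X,\theta)\nabla_\theta f(X,\theta)^T]$ is Lipschitz, and $\Sigma=\Sigma(\theta^*)$ is positive definite.
\end{assumption}

\begin{assumption}\label{a4}
There is a constant $L$ such that $\nabla^2F(\theta)\preceq LI_d$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{a5}
As $\theta\to\theta^*$, one has $\nabla F(\theta)=H(\theta-\theta^*)+O(\norm{\theta-\theta^*}^2)$.
\end{assumption}

The last assumption is used only for asymptotic efficiency.

\section{Full AdaGrad with an arbitrary batch size}\label{sec:algo}

\subsection{The algorithm}

Fix a batch size $n\ge1$. Let $(X_{t,i})_{t\ge1,\,1\le i\le n}$ be independent copies of $X$, and put $g_t(\theta)=\frac1n\sum_{i=1}^n\nabla_\theta f(X_{t,i},\theta)$. Let
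\[
\nu_t=c_\nu t^{-\nu},\qquad \gamma_t=c_\gamma t^{-\gamma},\qquad \beta_t=c_\beta t^{\beta},
\]
with positive constants, $1/2<\gamma<1$, $0<\beta<1/2$ and $c_\gamma c_\beta<1$. Starting from any $\theta_0\in\R^d$ and any symmetric positive definite $A_0$, the algorithm of GLP is
\begin{align}
\theta_{t+1}&=\theta_t-\nu_{t+1}\hat A_t\,g_{t+1}(\theta_t),\label{eq:theta}\\
A_{t+1}&=A_t+\gamma_{t+1}\left(I_d-A_tz_{t+1}z_{t+1}^TA_t\right)J_{t+1},\label{eq:A}
\end{align}
where
\[
z_{t+1}=\sqrt n\,g_{t+1}(\theta_{t,\tau}),\qquad J_{t+1}=\mathbf 1_{\{z_{t+1}^TA_tz_{t+1}\le\beta_{t+1}\}}.
\]
For $\tau,\tau'\ge0$, the weighted averages are
\[
\theta_{t,\tau}=\frac{\sum_{k=1}^t(\ln k)^\tau\theta_k}{\sum_{k=1}^t(\ln k)^\tau},\qquad
A_{t,\tau'}=\frac{\sum_{k=1}^t(\ln k)^{\tau'}A_k}{\sum_{k=1}^t(\ln k)^{\tau'}}\qquad(t\ge2),
\]
and they equal $\theta_t$ and $A_t$ for $t\le1$. The preconditioner is either $\hat A_t=A_{t,\tau'}$ for all $t$, or $\hat A_t=A_t$ for all $t$. We treat both choices.

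The case $n=1$ is the WAFA algorithm of GLP, and the general case is their streaming algorithm SWAFA. Processing $N=nt$ observations costs $O(Nd+Nd^2/n)$ operations, which is $O(Nd)$ for $n=d$.

\subsection{Estimating $\Sigma^{-1/2}$: a contraction inequality}

The analysis of $A_t$ rests on the following deterministic fact.

\begin{lem}\label{lem:key}
Let $R$ be symmetric positive definite. There is $c>0$ such that, for all symmetric $U\succeq0$ and all $h\ge0$ with $h\norm{U+R}\le1$,
\[
\norm{U-h(U^2-R^2)-R}\le\norm{U-R}-ch\left(\norm{U-R}+\norm{U-R}^2\right).
\]
\end{lem}

The proof, in Section~\ref{sec:key}, evaluates a trace in an eigenbasis of $U-R$. This device comes from the proof of the inequality of \citet{PS}.

\subsection{Convergence results}

The first theorem gives strong consistency.

\begin{theo}\label{th:cons}
Let Assumptions \ref{a1}, \ref{a2}(a) and \ref{a4} hold, with $2\gamma+2\nu>3$ and $\nu+\beta<1$. Then $\theta_t\to\theta^*$ and $\theta_{t,\tau}\to\theta^*$ almost surely.
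\end{theo}

The second identifies the limit of the preconditioner and gives almost sure rates.

\begin{theo}\label{th:rate}
Let Assumptions \ref{a1}--\ref{a4} hold, with
\begin{equation}\label{eq:exp}
2\gamma+2\nu>3\qquad\text{and}\qquad\nu+\beta<1<\gamma+\beta.
\end{equation}
Then, almost surely, $A_t$ and $A_{t,\tau'}$ converge to $\Sigma^{-1/2}$, and
\[
\norm{\theta_t-\theta^*}^2=O\left(\frac{\ln t}{t^\nu}\right),\qquad
\norm{\theta_{t,\tau}-\theta^*}^2=O\left(\frac{\ln t}{t^\nu}\right),\qquad
\|A_t-\Sigma^{-1/2}\|=o\left(t^{\gamma-1}\right).
\]
\end{theo}

The third gives the asymptotic efficiency of the averaged estimate.

\begin{theo}\label{th:clt}
Let Assumptions \ref{a1}--\ref{a5} and \eqref{eq:exp} hold. Then
\[
\norm{\theta_{t,\tau}-\theta^*}^2=O\left(\frac{\ln(nt)}{nt}\right)\quad a.s.
\qquad\text{and}\qquad
\sqrt{nt}\,(\theta_{t,\tau}-\theta^*)\xrightarrow[t\to\infty]{\mathcal L}\mathcal N\left(0,H^{-1}\Sigma H^{-1}\right).
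\]
\end{theo}

\section{Discussion of the hypotheses}\label{sec:hyp}

Our three theorems correspond to Theorems 3.1--3.3 of GLP when $n=1$, and to their Theorems 4.1--4.3 in general. Their additional conditions $2\gamma-2\beta>1$ and, in the streaming case, $6\gamma+2\nu>7$ are not needed.

Their standing moment assumption is that, for some integer $p\ge1$,
\begin{equation}\label{eq:mom}
\E\norm{\nabla_\theta f(X,\theta)}^{2p}\le C_p+C_p\left(F(\theta)-F(\theta^*)\right)^p\qquad\text{for all }\theta.
\end{equation}
By Jensen's inequality, this implies Assumption \ref{a2}(a) for every $p$, and Assumption \ref{a2}(b) for every $p\ge2$. The same holds for the local variant of \eqref{eq:mom} that they mention.

For rates and efficiency, their streaming theorems require $p>2$, so these are entirely covered. For $n=1$ they require
\[
p>\max\left\{\frac{8-8\gamma}{\gamma+\beta-1},\ 2\left(\frac1\gamma-1\right)\right\}.
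\]
Their proof uses fourth moments, but this condition formally admits $p=1$ when $\gamma$ is close to $1$. For example, $(\gamma,\nu,\beta)=(0.99,\,0.6,\,0.3)$ and $p=1$ meet all their constraints. The value $p=1$ is the only case that we do not cover, and it has to be excluded.

\begin{prop}\label{prop:p1}
Let $d=n=1$ and $(\gamma,\nu,\beta)=(0.99,\,0.6,\,0.3)$. Assumptions \ref{a1}, \ref{a3}, \ref{a4}, \ref{a5} and \eqref{eq:mom} with $p=1$ imply neither the almost sure convergence of $A_t$ to $\Sigma^{-1/2}$ nor the central limit theorem of Theorem~\ref{th:clt}.
\end{prop}

The counterexample is in Section~\ref{sec:counter}. It plays no part in the proofs of the theorems.

\section*{Conclusion}

In the variable $\Sigma^{1/2}A_t\Sigma^{1/2}$, the matrix recursion of GLP is a contraction with a vanishing perturbation. This gives one short proof for every batch size and for both preconditioners. Condition \eqref{eq:exp} still excludes the choice $\beta=\gamma=\nu=3/4$ used in the experiments of GLP, and we make no claim about that choice.

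\section{Proofs}\label{sec:proofs}

Let $\E_t$ denote conditional expectation given the first $t$ batches, and let $\Var_t(x)=\E_t\norm{x-\E_tx}^2$. Put
\[
\delta_t=\theta_t-\theta^*,\qquad \xi_{t+1}=g_{t+1}(\theta_t)-\nabla F(\theta_t),
\]
so that $\E_t\xi_{t+1}=0$. Asymptotic statements about random sequences hold almost surely. The constants in $O(\cdot)$ and the threshold in ``for large $t$'' may be random.

Besides the lemmas of Kronecker, Toeplitz and Borel--Cantelli, we use four general results.

\begin{itemize}
\item[(RS)] \citep{RS} Let $V_t,a_t,b_t,c_t\ge0$ be adapted. On the event where $\sum(a_t+b_t)<\infty$ and $\E_tV_{t+1}\le(1+a_t)V_t+b_t-c_t$ for large $t$, the sequence $V_t$ has a finite limit and $\sum c_t<\infty$. (The usual statement requires the inequality for all $t$. To reduce to it, add to $b_t$ the amount by which the inequality fails.)

\item[(M)] \citep[Chapter~2]{HH} An adapted series $\sum Z_{t+1}$ converges almost surely if either $\E_t\norm{Z_{t+1}}$ or $\norm{\E_tZ_{t+1}}+\E_t\norm{Z_{t+1}}^2$ is almost surely summable from some index on.

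\item[(BT)] \citep[Theorem~2.1]{BT} For real square-integrable martingale differences $Z_k$ and $x,y>0$,
\[
\mathbb P\Big(\Big|\sum_{k\le t}Z_k\Big|\ge x,\ \sum_{k\le t}\left(Z_k^2+\E_{k-1}Z_k^2\right)\le y\Big)\le2e^{-x^2/(2y)}.
\]

\item[(CLT)] \citep[Corollary~3.1, with the Cram\'er--Wold device]{HH} Let $(Z_{t,k})_{k\le t}$ be square-integrable martingale differences in $k$, for a fixed filtration. Suppose that, in probability, $\sum_k\E_{k-1}[Z_{t,k}Z_{t,k}^T]$ tends to a deterministic matrix $\Gamma$, and $\sum_k\E_{k-1}[\norm{Z_{t,k}}^2\mathbf 1_{\{\norm{Z_{t,k}}>\epsilon\}}]\to0$ for every $\epsilon>0$. Then $\sum_kZ_{t,k}$ converges in law to $\mathcal N(0,\Gamma)$.
\end{itemize}

\subsection{Proof of Theorem \ref{th:cons}}

This part combines the elementary eigenvalue bounds of GLP with the classical descent argument.

\paragraph{Eigenvalue bounds.}
For $A\succeq0$, the Cauchy--Schwarz inequality gives $0\preceq Azz^TA\preceq(z^TAz)A$. So if $A_t\succeq0$, then either $A_{t+1}=A_t$ or
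\[
(1-\gamma_{t+1}\beta_{t+1})A_t+\gamma_{t+1}I_d\preceq A_{t+1}\preceq A_t+\gamma_{t+1}I_d .
\]
The left-hand side is a convex combination of $A_t$ and $\beta_{t+1}^{-1}I_d$. By induction, for $t\ge1$,
\begin{equation}\label{eq:eig}
\lambda_{\min}(A_t)\ge\min\{\lambda_{\min}(A_0),\beta_t^{-1}\},\qquad
\lambda_{\max}(A_t)\le\lambda_{\max}(A_0)+\sum_{k\le t}\gamma_k=O(t^{1-\gamma}).
\end{equation}
These bounds are deterministic and monotone in $t$, so they also hold for $\hat A_t$.

\paragraph{Descent.}
Let $V_t=F(\theta_t)-F(\theta^*)$. Taylor's formula, Assumptions \ref{a2}(a) and \ref{a4}, and \eqref{eq:eig} give constants $C_1,C_2>0$ such that, for $t\ge1$,
\[
\E_tV_{t+1}\le V_t-C_1t^{-\nu-\beta}\norm{\nabla F(\theta_t)}^2+C_2t^{2-2\gamma-2\nu}(1+V_t).
\]
By induction $V_t$ is integrable, so $\xi_t$ and $\theta_t$ are square-integrable. Since $2\gamma+2\nu>3$, (RS) shows that $V_t$ converges and that $\sum t^{-\nu-\beta}\norm{\nabla F(\theta_t)}^2<\infty$. Since $\nu+\beta<1$, we get $\nabla F(\theta_t)\to0$ along a subsequence.

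Fix $\rho>0$, and let $m>0$ be the minimum of $F-F(\theta^*)$ on the sphere $\norm{\theta-\theta^*}=\rho$. By convexity, whenever $\norm{\theta-\theta^*}\ge\rho$,
\[
\norm{\nabla F(\theta)}\ge\frac{F(\theta)-F(\theta^*)}{\norm{\theta-\theta^*}}\ge\frac m\rho .
\]
Hence $\theta_t\to\theta^*$ along the subsequence, and the limit of $V_t$ is $0$. The second inequality then gives $\theta_t\to\theta^*$, and the averages converge by Toeplitz's lemma. \qed

\subsection{Proof of Theorem \ref{th:rate}}

Condition \eqref{eq:exp} implies $1/2<\nu<\gamma<1$ and $\gamma>3/4$. We use two elementary lemmas, proved in Sections \ref{sec:contr} and \ref{sec:noise}. The first turns a contraction of the conditional mean into an almost sure bound.

\begin{lem}\label{lem:contr}
Let $(x_t)$ be an adapted square-integrable sequence in a Euclidean space. Let $\alpha_t=c_\alpha t^{-\alpha}$ with $c_\alpha>0$ and $0<\alpha<1$, and let $r_t>0$ be deterministic with $r_t/r_{t+1}=1+O(1/t)$. If
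\[
\norm{\E_tx_{t+1}}\le(1-\alpha_{t+1})\norm{x_t}+o(\alpha_tr_t)
\qquad\text{and}\qquad
\sum_t\frac{\Var_t(x_{t+1})}{r_t^2+\norm{x_t}^2}<\infty,
\]
then $x_t=o(r_t)$. The same holds with $O$ in place of both occurrences of $o$.
\end{lem}

The second bounds a moving average of noise.

\begin{lem}\label{lem:noise}
Let $(\eta_t)$ be square-integrable martingale differences with $\E_{t-1}\norm{\eta_t}^4=O(1)$. Let $\alpha_t>0$ be deterministic with $\sum\alpha_t^2<\infty$. Suppose that, from some fixed index on,
\[
\alpha_{t+1}^{-1}\le1+\alpha_t^{-1}\qquad\text{and}\qquad M_t=(1-\alpha_t)M_{t-1}+\alpha_t\eta_t .
\]
Then $\norm{M_t}^2=O(\alpha_t\ln t)$.
\end{lem}

\paragraph{Convergence of $A_t$.}
All the errors will be measured by
\[
\varepsilon_t=\norm{\theta_{t,\tau}-\theta^*}+\norm{A_t}/\beta_{t+1}.
\]
This tends to $0$ by Theorem~\ref{th:cons}, \eqref{eq:eig} and $\gamma+\beta>1$. Since $\theta_{t,\tau}\to\theta^*$, Assumptions \ref{a2}--\ref{a4} give $\E_t\norm{z_{t+1}}^4=O(1)$ and
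\[
\E_t[z_{t+1}z_{t+1}^T]=\Sigma(\theta_{t,\tau})+(n-1)\nabla F(\theta_{t,\tau})\nabla F(\theta_{t,\tau})^T=\Sigma+O(\varepsilon_t).
\]
Moreover $1-J_{t+1}\le\varepsilon_t\norm{z_{t+1}}^2$, so $\E_t[(1+\norm{z_{t+1}}^2)(1-J_{t+1})]=O(\varepsilon_t)$. Substituting in \eqref{eq:A}, we obtain
\begin{equation}\label{eq:inc}
\begin{aligned}
\E_t[A_{t+1}-A_t]&=\gamma_{t+1}(I_d-A_t\Sigma A_t)+O\big(\gamma_t\varepsilon_t(1+\norm{A_t}^2)\big),\\
\E_t\norm{A_{t+1}-A_t}^2&=O\big(\gamma_t^2(1+\norm{A_t}^4)\big).
\end{aligned}
\end{equation}

Now put $R=\Sigma^{1/2}$, $U_t=RA_tR$ and $Y_t=U_t-R=R(A_t-\Sigma^{-1/2})R$. Since $R(I_d-A_t\Sigma A_t)R=R^2-U_t^2$, the first line of \eqref{eq:inc} becomes
\[
\E_tY_{t+1}=Y_t-\gamma_{t+1}(U_t^2-R^2)+O\big(\gamma_t\varepsilon_t(1+\norm{Y_t}^2)\big).
\]
By \eqref{eq:eig}, $U_t\succeq0$ and $\gamma_{t+1}\norm{U_t+R}=O(t^{1-2\gamma})\to0$. So Lemma~\ref{lem:key} applies for large $t$. Because $\varepsilon_t\to0$, its term $-c\gamma_{t+1}\norm{Y_t}^2$ eventually absorbs the error $O(\gamma_t\varepsilon_t\norm{Y_t}^2)$. This leaves
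\[
\norm{\E_tY_{t+1}}\le(1-c\gamma_{t+1})\norm{Y_t}+O(\gamma_t\varepsilon_t).
\]
For $0\le a\le1-\gamma$, the second line of \eqref{eq:inc} and \eqref{eq:eig} give
\[
\frac{\Var_t(Y_{t+1})}{t^{-2a}+\norm{Y_t}^2}=O\left(\gamma_t^2\big(t^{2a}+\norm{Y_t}^2\big)\right)=O(t^{2-4\gamma}),
\]
which is summable since $\gamma>3/4$. By Lemma~\ref{lem:contr}, for each $a\in[0,1-\gamma]$,
\begin{equation}\label{eq:transfer}
\varepsilon_t=o(t^{-a})\quad\Longrightarrow\quad A_t-\Sigma^{-1/2}=o(t^{-a}).
\end{equation}
Taking $a=0$ proves that $A_t\to\Sigma^{-1/2}$. Hence $A_{t,\tau'}$ and $\hat A_t$ have the same limit.

\paragraph{Rates of convergence.}
Let $\kappa_t=(t^{-\nu}\ln t)^{1/2}$ for $t\ge2$. Writing $\nabla F(\theta_t)$ as an integral of the Hessian, we have
\[
\delta_{t+1}=(I_d-\nu_{t+1}B_t)\delta_t-\nu_{t+1}\hat A_t\xi_{t+1},
\qquad
B_t:=\hat A_t\int_0^1\nabla^2F(\theta^*+s\delta_t)\,ds\longrightarrow R^{-1}H .
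\]
As is customary in stochastic approximation, we subtract a moving average of the noise. Let $M_0=0$ and $M_{t+1}=(1-\nu_{t+1})M_t-\nu_{t+1}\hat A_t\xi_{t+1}$. Since $\hat A_t=O(1)$ and $\E_t\norm{\xi_{t+1}}^4=O(1)$, Lemma~\ref{lem:noise} gives $M_t=O(\kappa_t)$. The difference $e_t=\delta_t-M_t$ satisfies
\[
e_{t+1}=(I_d-\nu_{t+1}B_t)e_t+\nu_{t+1}(I_d-B_t)M_t ,
\]
and in particular $e_{t+1}=\E_te_{t+1}$.

The matrix $R^{-1}H$ is self-adjoint and positive definite for the inner product $x^TRy$. Let $2\lambda>0$ be its smallest eigenvalue, and let $\norm{\cdot}_R$ be the norm of this inner product. For large $t$, the operator norm of $I_d-\nu_{t+1}R^{-1}H$ with respect to $\norm{\cdot}_R$ is $1-2\lambda\nu_{t+1}$. Since $B_t\to R^{-1}H$, it follows that
\[
\norm{e_{t+1}}_R\le(1-\lambda\nu_{t+1})\norm{e_t}_R+O(\nu_t\kappa_t).
\]
Lemma~\ref{lem:contr}, with zero variance, gives $e_t=O(\kappa_t)$. Therefore $\delta_t=O(\kappa_t)$.

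The weights $w_k=(\ln k)^\tau$ are nondecreasing and satisfy
\begin{equation}\label{eq:w}
W_t:=\sum_{k=1}^tw_k\sim tw_t,\qquad\sum_{k=1}^tw_k^2\sim tw_t^2 .
\end{equation}
Hence $\norm{\theta_{t,\tau}-\theta^*}\le(w_t/W_t)\sum_{k\le t}\norm{\delta_k}=O(\kappa_t)$.

Finally, we now have $\varepsilon_t=O(\kappa_t+t^{-\beta})$. This is $o(t^{\gamma-1})$, because $\nu/2>1/4>1-\gamma$ and $\beta>1-\gamma$. The rate for $A_t$ follows from \eqref{eq:transfer} with $a=1-\gamma$. \qed

\subsection{Proof of Theorem \ref{th:clt}}

As in \citet{PJ}, we compare the averaged error with the averaged noise. We use summation by parts, as do \citet{Pel} and, with a preconditioner, \citet{GBW} and \citet{AH}. The increment criteria in the last two papers bound the absolute size of the changes of $\hat A_t^{-1}$. This suits $A_{t,\tau'}$, but increments of order $\gamma_t$ would require $\gamma>(1+\nu)/2$. To include $\hat A_t=A_t$, we bound the conditional mean and second moment separately.

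\paragraph{Increments of the preconditioner.}
The increment $\Delta_{t+1}=\hat A_{t+1}-\hat A_t$ satisfies
\begin{equation}\label{eq:Delta}
\E_t\Delta_{t+1}=O(1/t),\qquad\E_t\norm{\Delta_{t+1}}^2=O(\nu_t^2).
\end{equation}
For $\hat A_t=A_t$, this follows from \eqref{eq:inc}, since $I_d-A_t\Sigma A_t$ and $\varepsilon_t$ are $o(t^{\gamma-1})$ and $\gamma>\nu$. For $\hat A_t=A_{t,\tau'}$, the increment is $A_{t+1}-A_{t,\tau'}$ times a deterministic factor $O(1/t)$. Then \eqref{eq:inc} gives $\E_t\norm{\Delta_{t+1}}^2=O(t^{-2})$, which implies both bounds.

\paragraph{A convergent series.}
Write $g_{t+1}$ for $g_{t+1}(\theta_t)$. We claim that $\sum_tg_{t+1}/\sqrt t$ converges.

Let $y_t=\hat A_t^{-1}\delta_t=O(\kappa_t)$. Multiplying \eqref{eq:theta} by $\hat A_t^{-1}$ gives
\[
\nu_{t+1}g_{t+1}=y_t-y_{t+1}-\hat A_t^{-1}\Delta_{t+1}y_{t+1}.
\]
In particular $y_{t+1}-y_t=O(\nu_{t+1}\norm{g_{t+1}}+\norm{\Delta_{t+1}})$. Use this to replace the last $y_{t+1}$ by $y_t$, and multiply by $b_t=1/(\nu_{t+1}\sqrt t)=O(t^{\nu-1/2})$:
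\[
\frac{g_{t+1}}{\sqrt t}=b_t(y_t-y_{t+1})-b_t\hat A_t^{-1}\Delta_{t+1}y_t+O(\zeta_{t+1}),
\qquad
\zeta_{t+1}=b_t\left(\nu_{t+1}^2\norm{g_{t+1}}^2+\norm{\Delta_{t+1}}^2\right).
\]
Each of the three terms gives a convergent series.
\begin{itemize}
\item For the first, sum by parts. We have $b_t-b_{t-1}=O(t^{\nu-3/2})$. Since $\nu<1$, we also have $b_ty_{t+1}\to0$ and $\sum t^{\nu-3/2}\kappa_t<\infty$.
\item By \eqref{eq:Delta}, the second has conditional mean $O(t^{\nu-3/2}\kappa_t)$ and conditional second moment $O(\kappa_t^2/t)$. Both are summable, so (M) applies.
\item By \eqref{eq:Delta}, $\E_t\zeta_{t+1}=O(t^{-\nu-1/2})$. This is summable since $\nu>1/2$, so $\sum\zeta_{t+1}<\infty$ by (M).
\end{itemize}
This proves the claim.

\paragraph{Conclusion.}
By Assumption~\ref{a5}, $g_{t+1}=H\delta_t+\xi_{t+1}+O(\kappa_t^2)$, and $\sum\kappa_t^2/\sqrt t<\infty$. So $\sum_t(H\delta_t+\xi_{t+1})/\sqrt t$ converges. Kronecker's lemma, with the increasing sequence $w_t\sqrt t$, gives $\sum_{k=1}^tw_k(H\delta_k+\xi_{k+1})=o(w_t\sqrt t)$. Dividing by $W_t$, we obtain
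\begin{equation}\label{eq:lin}
\theta_{t,\tau}-\theta^*=-H^{-1}\bar\xi_t+o(t^{-1/2}),\qquad\bar\xi_t:=\frac1{W_t}\sum_{k=1}^tw_k\xi_{k+1}.
\end{equation}

The sequence $\bar\xi_t$ satisfies the recursion of Lemma~\ref{lem:noise} with $\alpha_t=w_t/W_t\sim1/t$ and $\eta_t=\xi_{t+1}$, the filtration being shifted by one. Also $\alpha_{t+1}^{-1}=1+W_t/w_{t+1}\le1+\alpha_t^{-1}$. Thus $\|\bar\xi_t\|^2=O(\ln t/t)$. Since $n$ is fixed, \eqref{eq:lin} gives the almost sure rate.

Next, write $\sqrt{nt}\,\bar\xi_t=\sum_{k\le t}a_{t,k}\sqrt n\,\xi_{k+1}$ with $a_{t,k}=\sqrt t\,w_k/W_t$. By \eqref{eq:w}, $\max_ka_{t,k}=O(t^{-1/2})$ and $\sum_ka_{t,k}^2\to1$. Since
\[
n\,\E_k[\xi_{k+1}\xi_{k+1}^T]=\Sigma(\theta_k)-\nabla F(\theta_k)\nabla F(\theta_k)^T\longrightarrow\Sigma,
\]
the sum of the conditional covariances tends to $\Sigma$ by Toeplitz's lemma. Beyond a finite random index, $\E_k\norm{\xi_{k+1}}^4$ is bounded, so these terms contribute $O(\sum_ka_{t,k}^4)=O(1/t)$ to the Lindeberg sum. Each of the finitely many earlier terms has conditional variance $O(1/t)$. By (CLT), $\sqrt{nt}\,\bar\xi_t$ converges in law to $\mathcal N(0,\Sigma)$, and \eqref{eq:lin} completes the proof. \qed

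\subsection{Proof of Lemma \ref{lem:key}}\label{sec:key}

Put $Y=U-R$ and $S=U+R$. Then $U^2-R^2=\frac12(SY+YS)$, so $Y-h(U^2-R^2)$ is the symmetric part of $(I_d-hS)Y$. Since $0\preceq I_d-hS\preceq I_d$,
\[
\norm{Y-h(U^2-R^2)}^2\le\tr\big(Y(I_d-hS)^2Y\big)\le\norm Y^2-h\tr(YSY).
\]
Let $(v_i)$ be an orthonormal eigenbasis of $Y$, with eigenvalues $\mu_i$. Because $S\succeq R$ and $S\succeq\pm Y$, we have $v_i^TSv_i\ge\max\{\lambda_{\min}(R),|\mu_i|\}$. Therefore
\[
\tr(YSY)=\sum_i\mu_i^2\,v_i^TSv_i\ge\max\Big\{\lambda_{\min}(R)\norm Y^2,\ \max_i|\mu_i|^3\Big\}\ge2c\big(\norm Y^2+\norm Y^3\big),
\]
with $c=\frac14\min\{\lambda_{\min}(R),d^{-3/2}\}$. Take square roots and use $\sqrt{1-2x}\le1-x$ with $x=ch(1+\norm Y)$. \qed

\subsection{Proof of Lemma \ref{lem:contr}}\label{sec:contr}

For large $t$, we have $(1-\alpha_{t+1})r_t/r_{t+1}\le1-\alpha_{t+1}/2$. Replacing $x_t$ by $x_t/r_t$ and $\alpha_t$ by $\alpha_t/2$, we may therefore assume $r_t=1$. Then $\Var_t(x_{t+1})=s_t(1+\norm{x_t}^2)$ with $\sum s_t<\infty$.

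Fix $\rho>0$. Let $u_t=(\norm{x_t}-\rho)_+$ be the distance from $x_t$ to the closed ball of radius $\rho$ about $0$. Let $\pi_t$ be the point of this ball nearest to $\E_tx_{t+1}$. Consider the event
\[
\Omega_\rho=\big\{\norm{\E_tx_{t+1}}\le(1-\alpha_{t+1})\norm{x_t}+\alpha_{t+1}\rho\ \text{ for large }t\big\}.
\]
On $\Omega_\rho$ we have $\norm{\E_tx_{t+1}-\pi_t}\le(1-\alpha_{t+1})u_t$ for large $t$, and so
\[
\E_tu_{t+1}^2\le\E_t\norm{x_{t+1}-\pi_t}^2\le(1-\alpha_{t+1})u_t^2+s_t\left(1+2\rho^2+2u_t^2\right).
\]
By (RS), on $\Omega_\rho$ the sequence $u_t$ converges and $\sum\alpha_{t+1}u_t^2<\infty$. Hence $u_t\to0$, that is, $\limsup\norm{x_t}\le\rho$. In the $o$ case, every $\Omega_{1/j}$ with $j\in\{1,2,\dots\}$ has probability one. In the $O$ case, $\bigcup_j\Omega_j$ has probability one. \qed

\subsection{Proof of Lemma \ref{lem:noise}}\label{sec:noise}

Working one coordinate at a time, we may take $\eta_t$ real. Fix $t_0$ beyond which $\alpha_t<1$ and both displayed hypotheses hold. Sums and products below run over $t_0<k\le t$. Put
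\[
Q_t=\prod_k(1-\alpha_k)^{-1},\qquad q_t=Q_t-Q_{t-1}=\alpha_tQ_t,\qquad\text{so that}\qquad Q_tM_t=M_{t_0}+\sum_kq_k\eta_k .
\]
The condition $\alpha_{t+1}^{-1}\le1+\alpha_t^{-1}$ says that $q_t$ is nondecreasing. In particular $Q_t\to\infty$.

By (M), the series with terms $\alpha_k(\eta_k^2-\E_{k-1}\eta_k^2)$ converges. Kronecker's lemma then gives $\sum_kq_k(\eta_k^2-\E_{k-1}\eta_k^2)=o(Q_t)$. Since $\E_{k-1}\eta_k^2=O(1)$ and $q_k\le q_t$, it follows that
\[
\sum_kq_k^2\left(\eta_k^2+\E_{k-1}\eta_k^2\right)=O(q_tQ_t).
\]
For each integer $K\ge1$, apply (BT) with $Z_k=q_k\eta_k$, $y=Kq_tQ_t$ and $x=2\sqrt{y\ln t}$. The resulting bound $2t^{-2}$ is summable. By the Borel--Cantelli lemma and the last display, $\sum_kq_k\eta_k=O(\sqrt{q_tQ_t\ln t})$. Adding $M_{t_0}$ and dividing by $Q_t$ gives $M_t=O(\sqrt{\alpha_t\ln t})$. \qed

\subsection{Proof of Proposition \ref{prop:p1}}\label{sec:counter}

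We construct a noise that has variance $1$ everywhere but, with probability at least $1/2$, vanishes along the whole trajectory.

\paragraph{The noiseless trajectory.}
Take $F(\theta)=\ln\cosh\theta$, so that $\theta^*=0$ and $H=1$, and take $\theta_0=A_0=1$. By \eqref{eq:eig}, we can choose $c_\nu$ so small that $\nu_{t+1}\hat A_t<1$ always. Let $\theta_t^\circ$, $\theta_{t,\tau}^\circ$ and $A_t^\circ$ be the deterministic sequences obtained with the exact gradient $\tanh\theta$. The first two are positive, and they tend to $0$ by Theorem~\ref{th:cons}. The third does not tend to $1$: otherwise \eqref{eq:A} would give $A_{t+1}^\circ-A_t^\circ\sim\gamma_{t+1}$, which is not summable.

\paragraph{The noise.}
Let $y_1,y_2,\dots$ be the distinct values of $\theta_t^\circ$ and $\theta_{t,\tau}^\circ$. Each is taken finitely often, and they accumulate only at $0$. Define $m:\R\to[1,\infty)$ to be $1$, except for a continuous peak on each of a family of disjoint intervals $I_j\subset(y_j/2,2y_j)$ around the points $y_j$. Choose the peaks high enough, and then narrow enough, that
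\[
m(\theta_t^\circ),\ m(\theta_{t,\tau}^\circ)\ge2^{t+2}\quad\text{for all }t\ge0,\qquad\int_{I_j}\sqrt{2m(y)}\,dy\le2^{-j}y_j^2\quad\text{for all }j.
\]
Let $X=(s,u)$, where $s$ is a uniform sign and $u$ is independent and uniform on $(0,1)$. Set
\[
h(u,y)=\sqrt{2m(y)\,(1-um(y))_+},\qquad f(X,\theta)=F(\theta)+s\int_0^\theta h(u,y)\,dy .
\]
The function $h(u,\cdot)$ is continuous away from $0$, and
\[
\Big|\int_0^\theta\big(h(u,y)-h(u,0)\big)\,dy\Big|\le\sum_{j:\,y_j<2|\theta|}2^{-j}y_j^2\le4\theta^2 .
\]
So $f(X,\cdot)$ is differentiable everywhere, with derivative $\tanh\theta+s\,h(u,\theta)$. Since $\int_0^1h(u,\theta)^2\,du=1$, we have $\Sigma(\theta)=1+\tanh^2\theta$, which is bounded and Lipschitz. All the hypotheses of the proposition therefore hold, with $\Sigma=1$.

With probability at least $1/2$, the observations satisfy $u_{t+1}\ge2^{-t-2}$ for all $t\ge0$. On this event the noise vanishes at every step, so the algorithm follows the noiseless trajectory. Thus $A_t$ does not converge almost surely to $1$. Moreover, for every $t$ the law of $\sqrt t\,\theta_{t,\tau}$ has an atom of mass at least $1/2$, so it cannot converge to $\mathcal N(0,1)$. \qed

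\end{document}
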